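\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\allowdisplaybreaks

\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Regular Analytic Control-Affine Problems with State Constraints Can Be Solved Locally in Polylogarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper bounds the mesh size and the number of arithmetic operations needed to solve nonlinear continuous-time optimal control problems with inequality constraints to accuracy $\varepsilon$. The data are analytic, the dynamics and constraints are affine in the input, the running cost is a strictly convex quadratic in the input, and the state constraints may have any order. We show that an extremal with a continuous input and linearly independent active constraints is within $\varepsilon$, in $L^2$, of a piecewise polynomial with $O(\log^{2n}(1/\varepsilon))$ pieces of degree $O(\log(1/\varepsilon))$, where $n$ is the state dimension. If controllability and second-order sufficient conditions also hold, a mesh-adaptive primal-dual algorithm started near the extremal computes it in a number of operations polynomial in $\log(1/\varepsilon)$. The parameters of the algorithm and the degree of this polynomial depend on the problem. We do not assume convexity in the state, strict complementarity or finitely many junctions, so chattering solutions are covered. If independence fails at a single instant, $\Omega(\varepsilon^{-1/4})$ polynomial coefficients can be necessary.
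\end{abstract}

\section{Introduction}

Differential Dynamic Programming (DDP) \cite{mayne} owes much of its popularity to a cost per iteration that is linear in the number of stages. Pavlov, Shames and Manzie \cite{ipddp} retained this cost under nonlinear state and input constraints by means of a primal-dual interior-point method, and proved local quadratic convergence. Global convergence of a filter variant was established recently \cite{xu}. These results take the stages as given. When the plant evolves in continuous time, the number of stages has to grow as the tolerance $\varepsilon$ decreases, and this growth determines the cost of an accurate local solution.

Without inequality constraints, a regular analytic problem has an analytic solution, which $O(\log(1/\varepsilon))$ numbers describe to accuracy $\varepsilon$. Constraints destroy analyticity at the junctions, where the active set changes. The literature deals with this in two ways. The first ignores the junctions and refines the mesh everywhere. Error bounds of this kind are available for first-order state constraints \cite{dontchev,festa}, and they call for a number of stages polynomial in $1/\varepsilon$. The second treats the junction times as unknowns, as in shooting \cite{hermant} and multiple-arc methods \cite{byczkowski,trelat}. With mesh points at the junctions, exponential convergence has been observed numerically \cite{hager}. This presupposes finitely many junctions, which fails already for a triple integrator: Robbins \cite{robbins} showed that a third-order constraint can be touched infinitely often in finite time (see also \cite{wang}). Such chattering solutions can be approximated by penalising the number of contacts \cite{caponigro}, but no rate for state constraints is given there. We know of no bound polynomial in $\log(1/\varepsilon)$, on either the mesh or the running time, for nonlinear state-constrained problems without a hypothesis on their junctions.

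We prove both bounds for analytic problems whose dynamics and constraints are affine, and whose running cost is strictly convex and quadratic, in the input. Theorem~\ref{thm:arcs} shows that an extremal with a continuous input and independent active constraints has only $O(\log^{2n}(1/\varepsilon))$ arcs that matter at accuracy $\varepsilon$. It rests on a recurrence principle: if finitely many analytic functions of the state and costate take nearly the same values at two nearby times, then the active set is essentially constant in between. Theorem~\ref{thm:main} adds controllability and second-order sufficiency, and gives a local algorithm with polylogarithmic running time. As in \cite{ipddp}, the algorithm consists of forward passes, backward passes and interior-point steps, and never has to identify the sequence of active sets. It serves to establish the bound, and we make no claim about its practical speed.

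Several tools are borrowed. Ascending chains of Lie derivatives are a known way of counting zeros along trajectories \cite{novikov}. Alternating error reduction with coarsening comes from adaptive wavelet and finite element methods \cite{cohen,canuto}. The outer iteration is of Uzawa type \cite{uzawa}, and its local analysis follows standard lines \cite{shapiro}. The new ingredients are the recurrence principle (Lemma~\ref{lem:rec}) and a mesh refinement rule for constraints of arbitrary order (Lemma~\ref{lem:proj}).

Section~\ref{sec:prelim} states the problem and its optimality conditions. Section~\ref{sec:alg} bounds the number of arcs, describes the algorithm and proves its complexity. Section~\ref{sec:examples} gives examples, one of which shows that independence cannot be dropped.

\section{Preliminaries}\label{sec:prelim}

Consider the optimal control problem
\begin{equation}\label{ocp}
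\begin{aligned}
\min_{u}\quad & J(u)=\int_0^1 q(x,u)\,dt+p(x(1))\\
\text{s.t.}\quad & \dot x=f(x,u),\quad x(0)=\bar x_0,\\
& c_j(x,u)\leq 0,\quad j\in\{1,\ldots,l\},
\end{aligned}
\end{equation}
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. Other horizons are covered by rescaling, and time-varying data by adding a clock state.

\begin{assump}\label{as:data}
The functions $f$, $c_j$, $q$ and $p$ are real analytic, $f$ and $c_j$ are affine in $u$, and $q$ is quadratic in $u$ with $q_{uu}\succ0$. Constraint $j$ has an order $r_j\geq0$: with $c_j^{(0)}=c_j$ and $c_j^{(i+1)}=\partial_xc_j^{(i)}f$, the function $c_j^{(i)}$ does not depend on $u$ for $i<r_j$.
\end{assump}

Input and mixed constraints have order zero. We put $R=\max_jr_j$. A feasible pair $(x^\star,u^\star)$ is an \emph{extremal} if there are a right-continuous costate $\lambda$ of bounded variation and finite measures $s_j\geq0$, with $L^2$ densities when $r_j=0$, such that
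\begin{equation}\label{kkt}
\begin{aligned}
-d\lambda&=(q_x+f_x^T\lambda)\,dt+\textstyle\sum_j\partial_xc_j\,ds_j,\\
0&=q_u+f_u^T\lambda+\textstyle\sum_{r_j=0}s_j\,\partial_uc_j,\\
\lambda(1)&=p_x,\qquad \textstyle\int c_j\,ds_j=0 .
\end{aligned}
\end{equation}

\begin{assump}\label{as:reg}
The pair $(x^\star,u^\star)$ is an extremal and $u^\star$ is continuous. At every $t\in[0,1]$, the vectors $\partial_uc_j^{(r_j)}(x^\star(t))$ of the constraints active at $t$ are linearly independent.
\end{assump}

We call such an extremal \emph{regular}. The multipliers may have atoms, so we approximate their integrals. These are $\sigma_j:=s_j$ for $r_j=0$, and
\begin{equation*}
\sigma_j(t):=\int_{(t,1]}\frac{(t'-t)^{r_j-1}}{(r_j-1)!}\,ds_j(t')\quad\text{for } r_j\geq1 .
\end{equation*}

\begin{remark}[Conventions]
Constants implicit in $\lesssim$, $O(\cdot)$ and $\poly(\cdot)$ may depend on the problem and the extremal, but not on the accuracy. We count arithmetic operations on real numbers. The Taylor coefficients of the data up to order $k$ at a point are taken to cost $\poly(k)$ operations, as they do for polynomial data.
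\end{remark}

\section{Mesh-Adaptive Primal-Dual Method}\label{sec:alg}

We first show that a small mesh exists, and then show how to find one.

\subsection{Local Form of the Optimality Conditions}

\subsubsection{Normal form} Fix $t_0\in[0,1]$. Let $\mathcal A$ consist of the constraints active at $t_0$ whose derivatives $c_j^{(i)}$, $i<r_j$, all vanish at $t_0$. Any other constraint is inactive in a punctured neighbourhood of $t_0$, so its multiplier vanishes there.

By Assumption~\ref{as:reg}, the functions $y_j^i:=-c_j^{(i)}(x)$, with $j\in\mathcal A$ and $i<r_j$, have independent differentials at $x^\star(t_0)$ \cite[Section 5.1]{isidori}. Collect them in $Y$, and complete them to analytic coordinates $(Y,z)$ on a box centred at $x^\star(t_0)$, where $Y=0$. Likewise, complete $v_j:=-c_j^{(r_j)}(x,u)$, $j\in\mathcal A$, to an invertible affine change of input $u\mapsto(v,\tilde v)$. Conditions \eqref{kkt} are invariant under these changes.

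Let $\lambda_z$ be the costate of $z$, and put $\zeta=(z,\lambda_z)$ and $\mathcal H=q+\lambda_z^T\dot z$. Eliminate $\tilde v$ using $\mathcal H_{\tilde v}=0$, and denote the costate of $y_j^{r_j-1-i}$ by $-e_j^i$. In the punctured neighbourhood, \eqref{kkt} becomes
\begin{equation}\label{nf}
\begin{aligned}
\dot y_j^i&=y_j^{i+1}, & \dot e_j^i&=b_j^i(Y,\zeta,v)-e_j^{i+1},\\
\dot\zeta&=Z(Y,\zeta,v), & e^0&=W(Y,\zeta)v+h(Y,\zeta),
\end{aligned}
\end{equation}
for $0\leq i<r_j$, where $y_j^{r_j}:=v_j$ and $e_j^{r_j}:=s_j$, together with
\begin{equation}\label{comp}
y_j^0\geq0,\qquad s_j\geq0,\qquad y_j^0s_j=0.
\end{equation}
Here $b_j^i$ is the derivative of $\mathcal H$ in $y_j^{r_j-1-i}$, and the last equation of \eqref{nf} is $e^0=\mathcal H_v$. All coefficients are analytic, and the symmetric part of $W$ is positive definite.

By compactness, $[0,1]$ minus finitely many points is a finite union of open intervals, called \emph{windows}, on each of which one such system holds and $x^\star$ stays in a compact subset of the box. On a window, $Y$ and $\zeta$ are Lipschitz, and all variables except the measures $s_j$ with $r_j\geq1$ are bounded. In particular, every $\sigma_j$ is bounded.

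\subsubsection{Reduced systems} Two operations preserve the form \eqref{nf}--\eqref{comp} and the properties just listed.
\begin{itemize}
\item \emph{Deletion.} If $r_j\geq1$ and $s_j$ vanishes on an interval, solve row $j$ of $e^0=Wv+h$ for $v_j$ and append the variables $y_j^i,e_j^i$, $i<r_j$, to $\zeta$. Then $W$ is replaced by a Schur complement.
\item \emph{Exchange.} If $r_j=0$, solve the same row for $v_j$ and swap the names of $v_j$ and $s_j$. Then $W$ is replaced by a principal pivot transform.
\end{itemize}
In both cases the symmetric part of $W$ remains positive definite. We call the finitely many systems obtained from these operations, including \eqref{nf} itself, \emph{reduced systems}.

\subsubsection{Monitored functions} For a reduced system, let $X$ denote differentiation along the zero dynamics $\dot\zeta=Z(0,\zeta,0)$. Define analytic functions of $\zeta$ by $E_j^0=h_j(0,\zeta)$ and
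\begin{equation*}
E_j^{i+1}=\begin{cases}b_j^i(0,\zeta,0)-XE_j^i,& i<r_j,\\ -XE_j^i,& i\geq r_j.\end{cases}
\end{equation*}
Put $d_j^i=e_j^i-E_j^i$ for $i\leq r_j$, and $\varrho=|Y|+|v|$. Along the extremal, \eqref{nf} gives
\begin{equation}\label{lin}
\begin{aligned}
d^0&=Wv+O(|Y|),\qquad d_j^{r_j}=s_j-E_j^{r_j},\\
\dot d_j^i&=-d_j^{i+1}+O(\varrho)\quad\text{for } i<r_j,\\
\dot E_j^i&=-E_j^{i+1}+O(\varrho)\quad\text{for } i\geq r_j .
\end{aligned}
\end{equation}
The ring of analytic germs at a point is Noetherian. Hence, near each point, some $E_j^K$ is an analytic combination of $E_j^{r_j},\ldots,E_j^{K-1}$. Applying $X$ shows the same for every larger $K$. By compactness there is one $K>R$ such that, along the extremal,
\begin{equation}\label{noether}
|E_j^K|\lesssim\textstyle\sum_{r_j\leq i<K}|E_j^i| .
\end{equation}

\begin{definition}
The family $\Phi$ of a window consists of the functions $y_j^i$ and $d_j^i$ with $i<r_j$, and $E_j^i$ with $r_j\leq i<K$, taken over all its reduced systems.
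\end{definition}

Thus $\Phi$ is a finite family of analytic functions of the $2n$ state and costate coordinates.

\subsection{Properties of Regular Extremals}

The next lemma is the recurrence principle. If the functions in $\Phi$ nearly repeat their values, the trajectory in between is nearly periodic. On a short interval, periodicity makes the covariance of slacks and multipliers positive, while complementarity makes it nonpositive.

\begin{lemma}\label{lem:rec}
Under Assumptions~\ref{as:data} and~\ref{as:reg}, the following holds for all sufficiently small $\eta>0$. Let $t_1<t_2$ lie in one window, with $\tau=t_2-t_1\leq\eta$ and $0<\delta\leq\tau^R$, and suppose that
\begin{equation}\label{close}
|\varphi(t_2)-\varphi(t_1)|\leq\eta|\varphi(t_1)|+\delta\quad\text{for all }\varphi\in\Phi .
\end{equation}
Then some reduced system holds on $(t_1,t_2]$ and satisfies
\begin{equation*}
\frac1\tau\int_{t_1}^{t_2}\varrho^2\,dt\lesssim\frac{\delta}{\eta\,\tau^{R}} .
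\end{equation*}
\end{lemma}

\begin{proof}
Delete each constraint with $r_j\geq1$ whose multiplier vanishes on $(t_1,t_2]$. Exchange each constraint with $r_j=0$ for which $v_j$ has a larger mean than $s_j$. Map the interval to $(0,1]$, multiply $y_j^i$ by $\tau^{i-r_j}$, and multiply $d_j^i$ and $E_j^i$ by $\tau^i$. Accordingly $s_j$, viewed as a density, is multiplied by $\tau^{r_j}$.

A bar denotes the integral over $(0,1]$, and $\Delta$ the increment from $0$ to $1$. Put $\omega=\|v\|_{L^2(0,1)}\lesssim1$ and $\delta'=\delta\tau^{-R}$. The scaled functions of $\Phi$ satisfy $|\Delta\varphi|\leq\eta|\varphi(0)|+\delta'$. We write $y_j$ for $y_j^0$ and drop $j$ where possible. No implicit constant below depends on $\eta$.

\emph{Step 1: the slacks.} Let $r\geq1$. Put $A_i=\sup|y^i|$ for $i<r$, $A_r=\omega$ and $A=\max_{i<r}A_i$. The function $y$ has a zero because $s\neq0$, and the mean of $y^i$ is $\Delta y^{i-1}$ for $i\geq1$. Hence $A_i\leq A_{i+1}+\eta A+\delta'$ for $i<r$, which gives $A\lesssim\omega+\delta'$. This proves the lemma if $\eta\omega^2\leq\delta'$.

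We therefore assume $\delta'<\eta\omega^2$ and seek a contradiction. Now
\begin{equation}\label{ybound}
\|y_j\|_{H^{r_j}}\lesssim\omega,\qquad \bar v_j=O(\eta\omega)\ \text{ if } r_j\geq1 ,
\end{equation}
and the unscaled $Y$ is $O(\tau\omega)$. Let $W_0$ be the value of $W$ at $t_1$. The scaled relations \eqref{lin} then hold with $W_0$ in place of $W$ and with errors $O(\eta\omega)$ in $L^2(0,1)$. The scaled form of \eqref{noether} has an additional factor $\eta$ on the right.

\emph{Step 2: $E^r$ is nearly constant.} Put $S_i=\sup|E^i|$ and $S=\max_{r\leq i<K}S_i\lesssim1$. For $r<i<K$, the mean of $E^i$ is $-\Delta E^{i-1}+O(\eta\omega)$, so $S_i\leq S_{i+1}+O(\eta(S+\omega))$. Since $S_K\lesssim\eta S$, we get $S_i\lesssim\eta(S+\omega)$ for $r<i\leq K$. Consequently,
\begin{equation}\label{const}
\sup|E^r-\bar E^r|\lesssim\eta(S+\omega),\qquad S\lesssim|\bar E^r|+\omega .
\end{equation}

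\emph{Step 3: the boundary values.} For $\psi\in H^r(0,1)$, integration by parts in \eqref{lin} gives
\begin{multline}\label{parts}
\int\psi\,ds=\int\psi E^r+\int\psi^{(r)}d^0\\-\sum_{i<r}\Delta\big(\psi^{(r-1-i)}d^i\big)+O(\eta\omega\|\psi\|_{H^r}).
\end{multline}
Let $r\geq1$, and define $\ell\in(0,1/4]$ by $(4\ell)^{r+1/2}=\omega/(S+\omega)$. Put
\begin{equation*}
B=\ell(S+\omega),\qquad T=\max_{i<r}\ell^{i+1-r}|d^i(0)| .
\end{equation*}
Note that $\omega\leq\ell^{1/2-r}\omega\lesssim B$.

First take $\psi(t)=\chi(t/\ell)$, where $\chi$ is supported in $[0,1)$ and exactly one of $\chi(0),\ldots,\chi^{(r-1)}(0)$ is nonzero. Then \eqref{parts} yields $T\lesssim s((0,\ell])+B$. Next take a cutoff $\psi\geq0$ that equals one within distance $\ell$ of the two endpoints and vanishes beyond distance $2\ell$. As $s\geq0$, this yields
\begin{equation*}
s((0,\ell])\lesssim B+|\Delta d^{r-1}|\lesssim B+\eta T .
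\end{equation*}
Thus $T\lesssim B$, that is, $|d^i(0)|\lesssim\ell^{r-i}(S+\omega)$. Since $y\geq0$, its $L^1$ norm is $\bar y$, and the Sobolev inequality on $(0,\ell)$ gives
\begin{equation*}
|y^{r-1-i}(0)|\lesssim\ell^{i-r}\bar y+\ell^{i+1/2}\omega .
\end{equation*}
The product of the last two bounds is $O(S\bar y+\omega^2)$. Both $d^i(0)$ and $y^{r-1-i}(0)$ are $O(1)$, and $\delta'<\eta\omega^2$. Therefore
\begin{equation}\label{flux}
|\Delta(y^{r-1-i}d^i)|\lesssim\eta(S\bar y+\omega^2).
\end{equation}

\emph{Step 4: complementarity.} Taking $\psi=1$ in \eqref{parts} gives
\begin{equation*}
\bar s_j=\bar E_j^{r_j}+\begin{cases}O(\eta(S+\omega)),& r_j\geq1,\\ (W_0\bar v)_j+O(\eta\omega),& r_j=0.\end{cases}
\end{equation*}
By \eqref{const}, $S\lesssim\bar s_j+\omega$. Put $\Gamma=\sum_j\bar y_j\bar s_j\geq0$. Using \eqref{ybound}, we obtain in both cases
\begin{equation*}
\bar y_j\bar E_j^{r_j}=\bar y_j\bar s_j-\bar v_j(W_0\bar v)_j+O(\eta(\Gamma+\omega^2)).
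\end{equation*}
Now take $\psi=y_j$ in \eqref{parts}, whose left side then vanishes by \eqref{comp}. Summing over $j$ and using \eqref{const} and \eqref{flux}, we get
\begin{equation*}
\Gamma+\int(v-\bar v)^TW_0(v-\bar v)=O(\eta(\Gamma+\omega^2)).
\end{equation*}
The exchanges ensure $\bar v_j^2\leq\bar y_j\bar s_j$ when $r_j=0$. Together with \eqref{ybound}, this gives $\omega^2\lesssim\Gamma+\|v-\bar v\|_{L^2}^2$. Hence $\Gamma+\omega^2\lesssim\eta(\Gamma+\omega^2)$. For small $\eta$ this contradicts $\omega>0$.
\end{proof}

Condition \eqref{close} asks only for a fixed relative precision. A bounded quantity has $O(\log(1/\delta))$ distinguishable values at that precision, so repetitions are unavoidable. This gives the first main result.

\begin{theorem}\label{thm:arcs}
Let Assumptions~\ref{as:data} and~\ref{as:reg} hold, and let $0<\varepsilon<1/2$. Then $(0,1]$ can be split into $O(\log^{2n}(1/\varepsilon))$ intervals, whose endpoints have $O(\log(1/\varepsilon))$ binary digits, such that:
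\begin{enumerate}
\item apart from intervals of total length at most $\varepsilon$, on each interval $I$ every constraint satisfies $\|c_j(x^\star,u^\star)\|_{L^2(I)}\leq\varepsilon$ or $s_j(I)\leq\varepsilon$;
\item $(u^\star,\sigma)$ is within $\varepsilon$ in $L^2(0,1)$ of a function that is a polynomial of degree $O(\log(1/\varepsilon))$ on each interval.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to obtain errors $O(\varepsilon)$. Fix a small $\eta$ and split the windows so that their lengths are at most $\eta$. Take a uniform dyadic grid with step $\tau_0\in(\varepsilon^3/2,\varepsilon^3]$, and put $\delta=\varepsil^{}$ equal to $\varepsilon^2\tau_0^R$.

Divide the real line into bins by the points $\pm\frac\delta2(1+\eta)^k$, $k\geq0$. The \emph{type} of a time in a window is the list of bins containing $\varphi(t)$, $\varphi\in\Phi$. Two times of the same type satisfy \eqref{close}.

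To count types, we use the fact that $k$ sets from one definable family of closed subsets of $\mathbb R^{d}$, in an o-minimal structure, cut $\mathbb R^d$ into $O(k^d)$ cells \cite[Theorem 2.2]{basu}. The sublevel and superlevel sets of finitely many analytic functions on a compact box form such a family. Hence there are $O(\log^{2n}(1/\varepsilon))$ types.

Start at the first grid point of a window. Jump to the last grid point of the same type in the window, advance by one grid step, and repeat. No type is used twice. This splits $(0,1]$ into $O(\log^{2n}(1/\varepsilon))$ jumps and single steps, including $O(1)$ steps between windows. The single steps have total length $O(\varepsilon^2)$, and on them we approximate the bounded function $(u^\star,\sigma)$ by zero.

On a jump $I=(t_1,t_2]$ of length $\tau\geq\tau_0$, Lemma~\ref{lem:rec} provides a reduced system with $\|\varrho\|_{L^2(I)}\lesssim\varepsilon\sqrt\tau$. Constraints outside this system have zero multipliers on $I$. For the others, $\varrho$ bounds the slack or, after an exchange, the multiplier. This proves the first claim.

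Let $\zeta^\circ$ solve the zero dynamics with $\zeta^\circ(t_1)=\zeta(t_1)$. It is analytic and bounded on a complex disc of fixed radius about $t_1$. Gronwall's inequality gives $|\zeta-\zeta^\circ|\lesssim\varepsilon$ on $I$. The input $u^\star$ and the multipliers of order zero are analytic functions of $(Y,\zeta,v)$, so they differ from their values at $(0,\zeta^\circ,0)$ by $O(\varrho+\varepsilon)$.

For $r_j\geq1$ we have $s_j=(-d/dt)^{r_j}\sigma_j$. If $s_j$ vanishes on $I$, then $\sigma_j$ is a polynomial there. Otherwise \eqref{lin} shows that $\sigma_j$ is the sum of a polynomial of degree less than $r_j$, an $r_j$-fold integral of $\pm E_j^{r_j}(\zeta^\circ)$, and a term $O(\varrho+\varepsilon)$.

For small $\eta$, all the analytic functions above are bounded on the disc of radius $2\eta$. Their Taylor polynomials of degree $O(\log(1/\varepsilon))$ are therefore accurate to $\varepsilon$ on $I$. The squared error on $I$ is $O(\varepsilon^2\tau)$, and summation proves the second claim.
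\end{proof}

Equivalently, piecewise polynomials with $N$ coefficients attain the error $O(\exp(-cN^{1/(2n+1)}))$ for some $c>0$.

\subsection{The Algorithm}

Let $\Omega_j$ be a neighbourhood in $[0,1]$ of the contact set of constraint $j$, consisting of finitely many closed intervals with dyadic endpoints. To each component $[t_-,t_+]$ we attach the space $H^{r_j}(t_-,t_+)$ with the inner product
\begin{equation*}
\langle y,\psi\rangle=\int y^{(r_j)}\psi^{(r_j)}+\sum_{i<r_j}y^{(i)}(t_-)\psi^{(i)}(t_-).
\end{equation*}
Let $\mathcal Y$ be the product of these spaces, and let $\Pi$ be the projection onto its cone of nonnegative functions. The slacks $-c_j(x,u)$ define a map $u\mapsto y(u)\in\mathcal Y$. By Assumption~\ref{as:data}, this map and $J$ are smooth on an $L^2$ neighbourhood of $u^\star$. The Lagrangian is
\begin{equation*}
L(u,\nu)=J(u)-\langle\nu,y(u)\rangle .
\end{equation*}
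Let $\nu^\star\in\mathcal Y$ represent the functional $\psi\mapsto\sum_j\int\psi_j\,ds_j$, and write $w=(u,\nu)$. By \eqref{kkt}, the point $w^\star=(u^\star,\nu^\star)$ is a zero of the residual
\begin{equation*}
F(w):=\|\nabla_uL(w)\|+\|y(u)-\Pi(y(u)-\nu)\| .
\end{equation*}
Put $G=y'(u^\star)$ and $H=\nabla^2_{uu}L(w^\star)$.

\begin{assump}\label{as:sosc}
For some choice of the sets $\Omega_j$:
\begin{enumerate}
\item (Controllability.) The operator $G$ is onto.
\item (Second-order sufficiency.) We have $\langle\xi,H\xi\rangle>0$ for every nonzero $\xi\in L^2$ such that $G\xi\geq0$ on the contact sets and $\langle\nu^\star,G\xi\rangle=0$.
\end{enumerate}
\end{assump}

\begin{remark}\label{rem:onto}
Controllability follows from Assumption~\ref{as:reg} if at most one constraint is active at any time and none is active at $t=0$. Take the $\Omega_j$ small and disjoint, and treat their components in temporal order. The input can prescribe the $r_j$th derivative of the linearised slack from shortly before each component, and hence the slack itself on the component.
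\end{remark}

\begin{definition}
An input has \emph{size} at most $N$ if it is piecewise polynomial with at most $N$ pieces, degree at most $N$ and breakpoints in $2^{-N}\mathbb Z$. The size of an element of $\mathcal Y$ is that of its $r_j$th derivatives.
\end{definition}

By Taylor's formula, the $r_j$th derivative of $\nu_j^\star$ differs from $\sigma_j$ by a polynomial of degree less than $r_j$ on each component. Theorem~\ref{thm:arcs} therefore shows that $w^\star$ is within $\omega$ of an element of size
\begin{equation}\label{kdef}
k(\omega)=O(\log^{2n}(1/\omega)).
\end{equation}

Let $P$ be the orthogonal projection onto the step functions on a fixed dyadic grid. Let $\alpha,\beta,\Lambda,\theta>0$ and $M\in\mathbb N$ be constants. One \emph{cycle} of the algorithm takes an iterate $w$ and an error bound $\omega$, and is built from the following operations.

\subsubsection{Primal step} Given a point $a$ in the range of $P$, one forward and one backward pass produce
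\begin{equation*}
u^+=u-\alpha\big(\nabla_uL(u,\nu)+\Lambda(Pu-a)\big).
\end{equation*}

\subsubsection{Dual step} An interior-point solve on a refined mesh produces
\begin{equation*}
\nu^+=\Pi(g)-g,\qquad g=\beta y(u)-\nu .
\end{equation*}
A \emph{round} consists of $M$ primal steps followed by one dual step, and $\Psi_a$ denotes $M$ rounds.

\subsubsection{Selection} Let $\mathcal N$ be a fixed finite net of the unit ball in the range of $P$. For each $a\in Pu+\omega\mathcal N$, compute $\Psi_a(w)$ to accuracy $\theta\omega$, and evaluate $F$ at the result to the same accuracy. Keep the candidate with the smallest value.

\subsubsection{Coarsening} Apply Lemma~\ref{lem:coarse} below to this candidate, with tolerance $\omega/10$. Then halve $\omega$.

\subsection{Properties of the Algorithm}

We begin with the cost of the individual operations.

\begin{lemma}\label{lem:pass}
If $w$ is near $w^\star$ and has size $N$, then $y(u)$ and $\nabla_uL(w)$ can be approximated to accuracy $2^{-N}$, by elements of size $\poly(N)$, in $\poly(N)$ operations.
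\end{lemma}

\begin{proof}
By the choice of inner product, $L$ is the integral of $q+\sum_j\nu_j^{(r_j)}c_j^{(r_j)}$, with $\nu_j^{(r_j)}$ extended by zero, plus finitely many point costs. Its gradient is obtained by integrating the state forwards and the adjoint backwards.

On a piece of length $\ell$, the polynomials $u$ and $\nu_j^{(r_j)}$ have $L^2$ norm $O(1)$. They are therefore $O(N/\sqrt\ell)$ within complex distance $\ell/N^2$ of the piece. The differential equations are at most quadratic in these polynomials, so their solutions are analytic and bounded on discs of radius $c\ell/N^2$. Taylor expansions of degree $CN$ on $O(N^2)$ subintervals of each piece then have local errors $O(2^{-CN})$. By Gronwall's inequality these are amplified by a factor $O(1)$, and a large constant $C$ gives the claim.
\end{proof}

The projection is more delicate, because its junctions are unknown. The next lemma shows that an approximation to it determines a mesh on which the error can be reduced by any fixed factor.

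\begin{lemma}\label{lem:proj}
Fix $\vartheta>0$. Let $g,y_0\in\mathcal Y$ have size $N$ and norm $O(1)$, and let $\|y_0-\Pi(g)\|\leq\omega$, where $2^{-N}\leq\omega\leq1$. Then an element of size $\poly(N)$ within $\vartheta\omega$ of $\Pi(g)$ can be computed in $\poly(N)$ operations.
\end{lemma}

\begin{proof}
The projection acts componentwise, so consider one interval $[t_-,t_+]$, at first with $r\geq1$. Put $\hat y=\Pi(g)$. The functional $\psi\mapsto\langle\hat y-g,\psi\rangle$ is a measure $\mu\geq0$ of mass $O(1)$, supported on the zeros of $\hat y$. For every $y$,
\begin{equation}\label{excess}
\|y-g\|^2-\|\hat y-g\|^2=\|y-\hat y\|^2+2\int y\,d\mu .
\end{equation}
The function $(\hat y-g)^{(r)}$ is an $r$-fold integral of $\pm\mu$, so $|\hat y^{(r)}|\leq2^{O(N)}$. Put $z=\hat y-y_0$, and on each polynomial piece put $\rho=(-1)^r(y_0-g)^{(2r)}$. For $\psi$ supported inside a piece,
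\begin{equation}\label{mu}
\int\psi\,d\mu=\int\rho\psi+\int z^{(r)}\psi^{(r)} .
\end{equation}

\emph{Step 1: the mesh.} Let $\ell_0=(t_+-t_-)2^{-CN}$, with $C$ a large integer. Bisect the pieces until each resulting interval $I$, with midpoint $t$, either has length at most $\ell_0$ or satisfies
\begin{equation*}
\textstyle\sum_{i\geq1}|\rho^{(i)}(t)|\,|I|^i/i!\leq|\rho(t)|/3 .
\end{equation*}
In the latter case $\rho$ either vanishes on $I$, or keeps its sign and varies by at most a factor of two. The test is passed whenever all complex roots of $\rho$ are farther than $4N|I|$ from $t$. Hence the set $\Sigma$ of all endpoints has $\poly(N)$ elements.

Write $bI$ for the concentric dilate of $I$ by a factor $b$. Define \emph{cells} as the maximal dyadic subintervals $I$ of $[t_-,t_+]$ such that either $|I|=\ell_0$, or $|I|>\ell_0$ and the interior of $3I$ misses $\Sigma$. There are $\poly(N)$ cells, and adjacent cells differ in length by at most a factor of two. Cut every cell into $D$ equal parts, where $D\geq8$ is a power of two chosen below. Let $\mathcal V\subset H^r$ consist of the piecewise polynomials of degree $N+3r+1$ on this mesh.

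There is a partition of unity $\chi_I\geq0$ of degree $2r+1$ on this mesh, with $\chi_I$ supported in $I^*=\frac32I\cap[t_-,t_+]$ and $|\chi_I^{(i)}|\lesssim|I|^{-i}$ for $i\leq r$. We construct $y_I\geq0$ on $I^*$ so that $y=\sum_I\chi_Iy_I$ lies in $\mathcal V$. For this $y$, the right side of \eqref{excess} is $O(\sum_IQ_I)$, where
\begin{equation*}
Q_I=\sum_{i\leq r}|I|^{2(i-r)}\|(y_I-\hat y)^{(i)}\|_{L^2(I^*)}^2+\int_{I^*}y_I\,d\mu .
\end{equation*}
If $|I|=\ell_0$, take a Taylor polynomial of $\hat y$ of degree $r-1$, raised by its maximal error. Then $Q_I\leq2^{O(N)}\ell_0$, and for large $C$ the total contribution of these cells is negligible compared with $\vartheta^2\omega^2$.

Rescale every other cell to unit length, scaling amplitudes so that $\int|y^{(r)}|^2$ and $\int y\,d\mu$ are preserved. Put $\omega_I=\|z^{(r)}\|_{L^2(2I)}$, so that $\sum_I\omega_I^2\leq3\omega^2$. We distinguish two cases by a large threshold $\Theta$.

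\emph{Step 2: cells with $|\rho|\leq\Theta\omega_I$ on $2I$.} Testing \eqref{mu} with a cutoff gives $\mu(I^*)\lesssim\Theta\omega_I$. Hence $z^{(2r)}=\pm(\mu-\rho)$ has mass $O(\Theta\omega_I)$ on $I^*$, and $z^{(r)}$ has variation $O(\Theta\omega_I)$ there.

Replace $z^{(r)}$ by its averages over intervals of length $2/D$, which changes it by $O(\Theta\omega_I/\sqrt D)$ in $L^2$. Integrate $r$ times, keeping the initial values of $z$. Then add $y_0$ and a constant $O(\Theta\omega_I/\sqrt D)$ to obtain $y_I\geq\hat y$. Since $\hat y=0$ on the support of $\mu$, we get $Q_I\lesssim\Theta^2\omega_I^2/\sqrt D$.

\emph{Step 3: the remaining cells.} Here $\rho$ has constant sign and $|\rho|>\Theta\omega_I/2$ on $2I$. We show that $y_I=0$ works. Let $\psi$ be a bump of width $\gamma=C'\Theta^{-1/(r+1/2)}$ in $2I$, with $C'$ a large constant. The first integral on the right of \eqref{mu} then dominates the second. Thus $\rho>0$, and every subinterval of length $\gamma$ contains a zero of $\hat y$.

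In this step all norms are those of $L^2(2I)$. Put $U=\|\hat y^{(r)}\|$. Rolle's theorem gives $|\hat y^{(i)}|\lesssim\sqrt\gamma\,U$ on $2I$ for $i<r$. Consider the polynomial $\pi=y_0^{(r)}=\hat y^{(r)}-z^{(r)}$. For any fixed smooth $\chi$, one integration by parts and Markov's inequality give
\begin{equation}\label{weak}
\Big|\int_{2I}\chi\pi\hat y^{(r)}\Big|\lesssim N^3\sqrt\gamma\,\|\pi\|\,U .
\end{equation}
With $\chi=1$ this yields $\|\pi\|\leq\omega_I+O(N^3\sqrt\gamma\,U)$. Also $U\leq\|\pi\|+\omega_I$. Hence $U$ and $\|\pi\|$ are $O(\omega_I)$ once $N^3\sqrt\gamma$ is small.

Now let $\chi\geq0$ equal one on $I^*$ and be supported in $2I$. For $\psi=\chi\hat y$, the left side of \eqref{mu} vanishes and $\int\rho\psi\geq0$. By \eqref{weak},
\begin{equation*}
0\geq\int z^{(r)}(\chi\hat y)^{(r)}=\int\chi|\hat y^{(r)}|^2+O(N^3\sqrt\gamma\,\omega_I^2).
\end{equation*}
Thus $Q_I\lesssim N^3\sqrt\gamma\,\omega_I^2$.

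\emph{Step 4: the solve.} Choose $\Theta=\poly(N)$, and then $D=\poly(N)$, so that \eqref{excess} is at most $\vartheta^2\omega^2/2$ for the function $y$ constructed above. Now minimise $\|y-g\|^2$ over the nonnegative elements of $\mathcal V$. Nonnegativity of a polynomial on an interval has a semidefinite representation of size polynomial in the degree \cite{nesterov}. Positive constants are strictly feasible, the solution has norm $O(1)$, and the coefficient norms on $\mathcal V$ are equivalent to $\|\cdot\|$ within factors $2^{\poly(N)}$. An interior-point method \cite{nn} therefore finds a feasible point within $\vartheta^2\omega^2/2$ of the optimal value in $\poly(N)$ operations. By \eqref{excess}, this point is within $\vartheta\omega$ of $\hat y$.

Finally, for $r=0$ we have $\Pi(g)=\max(g,0)$. Construct $\Sigma$ with $g$ in place of $\rho$. Return $g$ on the intervals that pass the test with $g>0$, and zero elsewhere. The squared error is at most $2^{O(N)}\ell_0$.
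\end{proof}

Repeated refinement would make the size grow too quickly. Theorem~\ref{thm:arcs} allows it to be reset in every cycle.

\begin{lemma}\label{lem:coarse}
Let $w$ have size $N$, let $\|w-w^\star\|\leq\omega$, and let $k=k(\omega)$ be as in \eqref{kdef}. Then an element of size $O(k)$ within $5\omega$ of $w^\star$ can be computed in $\poly(N,k)$ operations.
\end{lemma}

\begin{proof}
Keep the initial values $\nu_j^{(i)}(t_-)$. Regard the rest of $w$ as one vector function on $[0,1]$, extending its components by zero. Moving from left to right, choose as the next piece the longest interval with endpoints in $2^{-k}\mathbb Z$ on which the best approximation of degree $k$ has squared error at most $\omega^2/k$. If there is none, take one grid step. Each piece is found by binary search.

Some $w'$ of size $k$ satisfies $\|w-w'\|\leq2\omega$. Every chosen piece except the last has squared error above $\omega^2/k$ when extended by one step, and the extended pieces cover each point at most twice. At most $2k$ of them contain a breakpoint of $w'$ in their interior. Comparison with $w'$ shows that there are at most $8k$ others.

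There are thus at most $11k$ pieces. Those that pass the test contribute at most $11\omega^2$ to the squared error. The forced single steps contribute at most $4\omega^2$, again by comparison with $w'$. The result is within $4\omega$ of $w$.
\end{proof}

It remains to analyse the exact iteration. The anchor $a$ compensates for the finitely many directions in which $H$ is not positive.

\begin{lemma}\label{lem:local}
Under Assumptions~\ref{as:data}--\ref{as:sosc}:
\begin{enumerate}
\item $\|w-w^\star\|\lesssim F(w)\lesssim\|w-w^\star\|$ near $w^\star$;
\item one can choose $P,\Lambda,\alpha,\beta$ so that, for every $\theta>0$, there are $M$ and $C_\theta$ with
\begin{equation*}
\|\Psi_a(w)-w^\star\|\leq\theta\|w-w^\star\|+C_\theta\|a-Pu^\star\|
\end{equation*}
for all $(w,a)$ near $(w^\star,Pu^\star)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $H$ is multiplication by $q_{uu}$ plus a compact operator, since each of its other terms contains the state variation. Write $\delta w=(\delta u,\delta\nu)=w-w^\star$.

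The upper bound in the first claim holds because $F$ is Lipschitz. If the lower bound fails, then $F(w)=o(\|\delta w\|)$ along a sequence $w\to w^\star$. Then $H\delta u-G^*\delta\nu=o(\|\delta w\|)$. Since $G$ is onto, $\|\delta\nu\|\lesssim t:=\|\delta u\|$. Put $\hat y=\Pi(y(u)-\nu)$, $\hat\nu=\hat y-y(u)+\nu$ and $y^\star=y(u^\star)$. The element $\hat\nu$ lies in the dual cone and is orthogonal to $\hat y$. Moreover, $\hat y-y^\star=G\delta u+o(t)$ and $\hat\nu-\nu^\star=\delta\nu+o(t)$. Hence
\begin{align*}
\langle\delta u,H\delta u\rangle+o(t^2)&=\langle\hat\nu-\nu^\star,\hat y-y^\star\rangle\\
&\leq-\langle\nu^\star,\hat y-y^\star\rangle\leq0 .
\end{align*}
In particular, $\langle\nu^\star,\hat y-y^\star\rangle=O(t^2)$. A weak limit point $\xi$ of $\delta u/t$ therefore lies in the cone of Assumption~\ref{as:sosc}, and $\langle\xi,H\xi\rangle\leq0$ by weak lower semicontinuity. Thus $\xi=0$. The compact part of $H$ then contributes $o(t^2)$, and the displayed inequality contradicts $q_{uu}\succ0$.

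For the second claim, note that $P$ tends strongly to the identity as its grid is refined. The compact part of $H$ is then approximated in norm by its compression to the range of $P$. Hence $H_1=H+\Lambda P$ is coercive for a fine grid and large $\Lambda$, and so is $GH_1^{-1}G^*$. Choose $\alpha$ and $\beta$ so that $\mathrm{Id}-\alpha H_1$ and $\mathrm{Id}-\beta GH_1^{-1}G^*$ have norms at most some $\kappa<1$.

Let $a=Pu^\star$, so that both steps fix $w^\star$. The map $g\mapsto\Pi(g)-g$ is nonexpansive. Up to terms $o(\|\delta w\|)$, one round therefore gives
\begin{align*}
\delta u^+&=H_1^{-1}G^*\delta\nu+O(\kappa^M\|\delta w\|),\\
\|\delta\nu^+\|&\leq\|\delta\nu-\beta G\delta u^+\|\leq\kappa\|\delta\nu\|+O(\kappa^M\|\delta w\|).
\end{align*}
For a small fixed $c>0$ and all large $M$, a round thus multiplies $\|\delta\nu\|+c\|\delta u\|$ by at most $(1+\kappa)/2$ near $w^\star$. This proves the claim for $a=Pu^\star$. The general case follows because $\Psi_a$ is Lipschitz in $a$.
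\end{proof}

We can now prove the second main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data}--\ref{as:sosc} hold. There are parameters of the algorithm and constants $\omega_0>0$ and $C$, all depending only on the problem and the extremal, with the following property. Started with $\omega=\omega_0$ from any $w$ of size $N_0$ with $\|w-w^\star\|\leq\omega_0$, the algorithm reaches $\|w-w^\star\|\leq\varepsilon$, for any $0<\varepsilon<1/2$, in
\begin{equation*}
O\big((N_0+\log(1/\varepsilon))^C\big)
\end{equation*}
operations. In particular, the resulting piecewise polynomial input satisfies $\|u-u^\star\|_{L^2}\leq\varepsilon$.
\end{theorem}

\begin{proof}
Suppose that a cycle starts with $\|w-w^\star\|\leq\omega$. Let the net $\mathcal N$ have resolution $\theta/C_\theta$. Then some anchor $a$ is within $\theta\omega/C_\theta$ of $Pu^\star$, and by Lemma~\ref{lem:local} its computed candidate is within $3\theta\omega$ of $w^\star$.

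All intermediate points stay within $O(\omega)$ of $w^\star$, with a constant depending on $\theta$. The local estimates therefore apply to all of them if $\omega_0$ is small. By the first part of Lemma~\ref{lem:local}, the selected candidate is within $C_1\theta\omega$ of $w^\star$, where $C_1$ does not depend on $\theta$. Fix $\theta=1/(10C_1)$. By Lemma~\ref{lem:coarse}, the cycle ends with error at most $\omega/2$ and size $O(\log^{2n}(1/\omega))$.

A cycle consists of a constant number of Lipschitz operations, so each need only be performed to accuracy $c\omega$ for a constant $c>0$. Lemma~\ref{lem:pass} does this for the passes. The projections have the form $\Pi(by(u)-\nu)$ with $b\in\{1,\beta\}$. Since $\Pi(by(u^\star)-\nu^\star)=by(u^\star)$, the computed value of $by(u)$ is within $O(\omega)$ of the required projection, and it serves as $y_0$ in Lemma~\ref{lem:proj}.

The cost of a cycle is thus polynomial in the size of its input and in $\log(1/\omega)$. There are $O(\log(1/\varepsilon))$ cycles.
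\end{proof}

\begin{remark}
By smoothness, the cost and the state trajectory are also accurate to $O(\varepsilon)$. State constraints are violated by $O(\varepsilon)$ uniformly on $[0,1]$, and constraints of order zero by $O(\varepsilon)$ in $L^2$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Triple integrator}
Consider $\dddot y=u$ with running cost $y+u^2/2$ and constraint $y\geq0$. Robbins \cite{robbins} exhibited solutions with infinitely many isolated contacts accumulating at the start of a boundary arc. For such a solution with $y(0)>0$, Assumption~\ref{as:reg} holds, controllability follows from Remark~\ref{rem:onto}, and $H$ is coercive. Both theorems therefore apply to a solution that no finite sequence of arcs describes.

\subsection{Unicycle among obstacles}
Consider a variant of the unicycle of \cite{ipddp} in which the input is the derivative of the turning rate:
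\begin{equation*}
\dot\xi=(\cos\phi,\sin\phi),\qquad\ddot\phi=u,\qquad|\xi-o_j|^2\geq a_j^2 .
\end{equation*}
Let the obstacles be disjoint closed discs, and let $q=q_0(x)+u^2/2$, with $q_0$ and $p$ analytic. The constraints are nonconvex and of order three, with
\begin{equation*}
\partial_uc_j^{(3)}=-2(\xi-o_j)^T(-\sin\phi,\cos\phi).
\end{equation*}
At a contact time in $(0,1)$ the velocity is tangent to the disc, so this quantity equals $\pm2a_j\neq0$. The input is minus the costate of $\dot\phi$, which has no jumps. Hence Theorem~\ref{thm:arcs} applies to every extremal that touches no obstacle at $t=0$ or $t=1$. By Remark~\ref{rem:onto}, Theorem~\ref{thm:main} applies whenever second-order sufficiency also holds.

\subsection{Loss of independence at one instant}

\begin{proposition}
There is a problem with polynomial data satisfying Assumption~\ref{as:data} whose unique minimiser satisfies Assumption~\ref{as:reg} except at the final time, and for which every piecewise polynomial within $\varepsilon$ of $u^\star$ in $L^2$ has $\Omega(\varepsilon^{-1/4})$ coefficients.
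\end{proposition}

\begin{proof}
Use a clock state $t\in[-1,0]$, identify $\mathbb R^2$ with $\mathbb C$, and let $\dot z=u$. Here a bar denotes complex conjugation. Put
\begin{equation*}
c=t^2u-(5t+i)z,\qquad q=\tfrac12|u|^2-b(\operatorname{Re}c+\operatorname{Im}c),
\end{equation*}
and $p=0$. Impose $\operatorname{Re}c\leq0$, $\operatorname{Im}c\leq0$ and $z(-1)=z^\star(-1)$, where $z^\star=t^5e^{-i/t}$. The input $u^\star=(5t^4+it^3)e^{-i/t}$ is continuous and gives $c=0$. Independence holds for $t\neq0$. Since $\dot u^\star=O(|t|)$, the function
\begin{equation*}
\mu(t)=-\frac1{t^2\,\overline{z^\star(t)}}\int_0^t\overline{z^\star}\,\dot u^\star\,dt'
\end{equation*}
is bounded. The function $u^\star+t^2\mu$ vanishes at $t=0$ and has derivative $-(5t-i)\mu$. Hence \eqref{kkt} holds with $\lambda=-(u^\star+t^2\mu)$ as the costate of $z$, and with multipliers $b+\operatorname{Re}\mu$ and $b+\operatorname{Im}\mu$, which are positive for large $b$. The problem is strictly convex in $u$, so $u^\star$ is its unique minimiser.

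For large $k$, the interval on which $|1/t|$ is within $1$ of $k\pi$ has length of order $k^{-2}$. On it, $\operatorname{Im}u^\star$ has magnitude of order $k^{-3}$ and a sign that alternates with $k$. An approximation to accuracy $\varepsilon$ must take that sign somewhere in the interval for all large $k$ up to a constant multiple of $\varepsilon^{-1/4}$. A piecewise polynomial has no more sign changes than coefficients.
\end{proof}

\section{Conclusions}\label{sec:con}

For analytic control-affine problems with a running cost that is strictly convex and quadratic in the input, we have shown that a regular extremal has only polylogarithmically many significant arcs, whatever the orders of its constraints. Under controllability and second-order sufficiency, it can be computed from a nearby guess in polylogarithmic time. Chattering therefore does not force a cost polynomial in $1/\varepsilon$. Loss of independence at a single instant can force such a cost on any method that returns a piecewise polynomial.

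The exponent in Theorem~\ref{thm:main} depends on the conditioning of the problem, whereas that of Theorem~\ref{thm:arcs} depends only on the state dimension. We have not closed this gap. Replacing the first-order rounds by the Newton-type passes of \cite{ipddp} is a natural way to attempt it, and may also lead to a practical solver. The extension to dynamics that are nonlinear in the input is left open as well.

\end{document}
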